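# Ratchets and recurrent BBP transitions in the paramagnetic regime of a tanh teacher–student model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the step size is too large for gradient descent to converge, can the leading eigenvector of the weights still learn the teacher? We study this question for a tanh layer with a random rank-one teacher, trained on the population loss with Gaussian inputs. In the large-matrix limit, the weights at each fixed time form a spiked Gaussian matrix whose signal-to-noise ratio is a sum along an orbit of an interval map. Beyond the stability threshold $\epsilon=2$ we find step sizes $\epsilon_1<\epsilon_2<\epsilon_3$ such that, for almost every initial variance, this ratio stays bounded on $(2,\epsilon_1)$ and grows linearly on all of $(\epsilon_1,\epsilon_2)$. On a positive-measure subset of $(\epsilon_2,\epsilon_3)$ it diffuses, and the limiting spectrum undergoes infinitely many Baik–Ben Arous–Péché (BBP) transitions. On $(\epsilon_1,\epsilon_2)$ we also control large finite networks for all time. With high probability their weights collapse to rank one along the teacher's input direction, while the loss remains proportional to the width.

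## I. Introduction

An eigenvalue that leaves the random bulk of a weight spectrum is a common sign that a network has found structure in its data. The underlying mechanism is the BBP transition [2, 3]. It has been established after one or a few gradient steps [4, 5] and followed through training by dynamical mean-field theory [6]. For linear gradient flow with anisotropic data, an outlier can emerge and later be reabsorbed, and Ref. [7] conjectures that in its model this happens at most once.

Park, Bocchi, D'Amico, Lucini and Aarts [1] organise such transitions into a phase diagram in the step size and the initial variance. They solve a linear teacher–student model at all times and a nonlinear one for a single step, leaving the later nonlinear dynamics open. They call the large-step region *paramagnetic*. Alignment can appear there after one update, but it fades in their simulations and is regarded as spurious.

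Large-step dynamics has a literature of its own, centred on the edge of stability [8]. Oscillations are known to produce slow drifts [9], and low-dimensional models show period doubling and chaos [11, 12]. Alignment without convergence has been found for a ReLU neuron near the stability threshold [10], in factorised models [12], and for Muon updates [13]. To our knowledge, these works do not determine how a spike competes with a random bulk along the route to chaos.

In this work we ask what the paramagnetic regime contains, for the tanh model of Ref. [1] with its population gradient. We find that it has phases of its own, summarised in Table I. Increasing the step size can restore perfect alignment, and the outlier can leave and re-enter the bulk infinitely often.

The mechanism is a ratchet. Transport caused by broken symmetry [14], deterministic diffusion [15], and the alternatives of bounded motion, drift and diffusion in group extensions [16] are established ideas. Our contribution is to identify this structure in the weight spectrum, prove which alternative occurs, and control the drift at finite width for all time.

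| Step size | Signal-to-noise ratio | Squared overlap with the teacher |
|---|---|---|
| $0<\epsilon<2$ | diverges | tends to 1 |
| $2<\epsilon<\epsilon_1$ | bounded | bounded away from 1 |
| $\epsilon_1<\epsilon<\epsilon_2$ | of order $t$ | tends to 1 |
| odd periodic windows in $(\epsilon_2,\epsilon_3)$ | bounded | bounded away from 1 |
| a positive-measure subset of $(\epsilon_2,\epsilon_3)$ | diffusive | zero infinitely often, with time average 1 |

*Table I. Long-time behaviour for almost every initial variance, with the large-matrix limit taken first.*

Section II solves the model at every fixed time, Sec. III derives the phases, and Sec. IV treats long times at finite width. Longer proofs are in the Appendices. Their only numerical input is six one-dimensional integrals, given with error bounds in Appendix B.

## II. Solvable nonlinear model

### A. Setting

Let $\phi=\tanh$ and $\boldsymbol x\sim\mathcal N(0,I_D)$. The student $W\in\mathbb R^{N\times D}$ is trained by

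$$
W^{(t+1)}=W^{(t)}-\epsilon\nabla\mathcal L(W^{(t)}),\qquad
\mathcal L(W)=\tfrac12\,\mathbb E\,|\phi(uv^T\boldsymbol x)-\phi(W\boldsymbol x)|^2 .
$$

Here $v\in\mathbb R^D$ is a unit vector and $u$ is uniform on the unit sphere of $\mathbb R^N$. We start from $W^{(0)}=\sigma_WG$, where $\sigma_W>0$ and $G$ has independent $\mathcal N(0,1/D)$ entries, independent of the teacher. We let $N,D\to\infty$ with $N/D\to r\in(0,\infty)$.

Write $\lambda_{\max}$ for the largest eigenvalue of $WW^T$, and $q^2$ for the squared overlap of its eigenvector with $u$. Matrix norms are operator norms.

With $z\sim\mathcal N(0,1)$, define the even functions

$$
L(x)=\tfrac12\mathbb E\,\phi(xz)^2,\qquad \mu_1(x)=\mathbb E\,\phi'(xz),\qquad \mu_2(x)=\mathbb E\,(\phi\phi')'(xz)=\frac{L'(x)}x .
$$

The last two are the rescaling factors of Ref. [1]. We iterate them, starting from $\sigma_0=\sigma_W$ and $A_0=0$:

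$$
\sigma_{t+1}=f(\sigma_t):=(1-\epsilon\mu_2(\sigma_t))\,\sigma_t,\qquad
A_{t+1}=(1-\epsilon\mu_2(\sigma_t))A_t+\epsilon\mu_1(\sigma_t). \tag{1}
$$

### B. The spectrum at every fixed time

**Theorem 1.** *For every $\epsilon>0$ and every fixed $t$,*

$$
\|W^{(t)}-\sigma_tG-A_tuv^T\|\to0\quad\text{in probability}. \tag{2}
$$

*Suppose $\sigma_t\ne0$ and put $R_t=A_t/\sigma_t$. The limiting bulk is Marchenko–Pastur with variance $\sigma_t^2$. If $R_t^4>r$, then in probability*

$$
\lambda_{\max}\to\sigma_t^2\,\frac{(1+R_t^2)(r+R_t^2)}{R_t^2},\qquad
q^2\to q_t^2:=\frac{R_t^4-r}{R_t^2(R_t^2+r)} . \tag{3}
$$

*Otherwise $\lambda_{\max}\to\sigma_t^2(1+\sqrt r)^2$ and $q^2\to q_t^2:=0$. The same holds for stochastic gradient descent with a fresh batch $\mathcal B$ at each step, provided $|\mathcal B|/D\to\infty$.*

The proof is in Appendix A. At $t=1$, the equation $R_1^4=r$ gives the critical step sizes of Ref. [1]. At later times, Eq. (1) gives

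$$
R_t=\sum_{j<t}\Gamma(\sigma_j),\qquad \Gamma(\sigma)=\frac{\epsilon\mu_1(\sigma)}{f(\sigma)} . \tag{4}
$$

Thus $R_t$ is the position of a walker driven by the bulk, and an outlier is present exactly when the walker is outside $[-r^{1/4},r^{1/4}]$. Both $f$ and $\Gamma$ are odd.

For $0<\epsilon<2$ we have $|f(\sigma)|<|\sigma|$ whenever $\sigma\neq0$. Hence $\sigma_t\to0$ and $A_t\to1$, and the teacher is recovered. From now on $\epsilon>2$.

## III. Phases of the paramagnetic regime

### A. Characteristic step sizes

The two lemmas of this subsection are proved in Appendix B.

**Lemma 1.** *On $(0,\infty)$, the function $\mu_2$ decreases strictly from $1$ to $0$, and $\beta=\mu_1/\mu_2$ increases strictly. The function $L''$ takes each value in $[0,1)$ exactly once, with nonzero derivative.*

Define $b$, $p$, $x_c$ and $x_I$ by

$$
\mu_2(b)=1/\epsilon,\qquad \mu_2(p)=2/\epsilon,\qquad L''(x_c)=1/\epsilon,\qquad L''(x_I)=0 .
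$$

The paramagnetic condition of Ref. [1], $\epsilon>1/\mu_2(\sigma_W)$, is exactly $\sigma_W<b$. On $[0,b]$ the map

$$
g(x)=-f(x)=\epsilon L'(x)-x
$$

vanishes at both ends, has a single maximum at $x_c$, and has fixed points $0$ and $p$. Write $x_j=g^j(x_c)$ and set

$$
\epsilon_1=\frac2{\mu_2(x_I)},\qquad
\epsilon_2=\inf\{\epsilon>\epsilon_1:x_3\le p\},\qquad
\epsilon_3=\inf\{\epsilon>2:x_1\ge b\}. \tag{5}
$$

At $\epsilon_1$ the symmetric oscillation $p\leftrightarrow-p$ of $f$ reaches the inflection point of $L$ and loses stability. At $\epsilon_2$ the two bands of $g$ merge. Up to $\epsilon_3$, the map $g$ preserves $[0,b]$. Rough quadrature gives $\epsilon_1\approx3.9$, $\epsilon_2\approx5.2$ and $\epsilon_3\approx5.9$; the proofs do not use these values.

**Lemma 2.** *We have $2<\epsilon_1<\epsilon_2<\epsilon_3<7$. For $2<\epsilon\le\epsilon_3$, the map $g$ has negative Schwarzian derivative on $[0,b]\setminus\{x_c\}$. Moreover:*

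*(i) If $2<\epsilon<\epsilon_1$, then $|g'(p)|<1$ and $p$ attracts all of $(0,b)$.*

*(ii) If $\epsilon_1<\epsilon<\epsilon_2$, consider any orbit in $(0,b)$ that does not land on $p$. There are compact intervals $J_-\subset(0,p)$ and $J_+\subset(p,b)$ with $g(J_\pm)\subset\operatorname{int}J_\mp$ such that the orbit enters $\operatorname{int}J_-$.*

Call $\sigma_W$ *generic* if $|\sigma_t|\notin\{0,p\}$ for all $t$. Since $f$ is analytic, this excludes countably many values. Above $b$ we have $0<f(\sigma)<\sigma$. So for $\epsilon<\epsilon_3$ a generic orbit enters $(0,b)$, after which its sign alternates and its modulus follows $g$.

### B. Frozen and ballistic phases

We call the dynamics *frozen* if $R_t$ is bounded, and *ballistic* if $|R_t|/t$ eventually stays between two positive constants.

**Theorem 2.** *Let $\sigma_W$ be generic. For every $\epsilon\in(2,\epsilon_1)$ the dynamics is frozen, so $\sup_tq_t^2<1$. For every $\epsilon\in(\epsilon_1,\epsilon_2)$ it is ballistic, so $1-q_t^2$ is of order $t^{-2}$.*

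*Proof.* Put $\beta_*=\beta(p)$ and $\widetilde R_t=(A_t-\beta_*)/\sigma_t$. By Lemma 2, $|\sigma_t|$ is bounded away from zero, so $\widetilde R_t-R_t$ is bounded. Equation (1) gives

$$
\widetilde R_{t+1}-\widetilde R_t=\Delta(\sigma_t),\qquad
\Delta(\sigma)=\frac{\epsilon\mu_2(\sigma)\,[\beta(\sigma)-\beta_*]}{f(\sigma)} . \tag{6}
$$

Below $\epsilon_1$ we have $|\sigma_t|\to p$ geometrically, so the increments are summable.

Above $\epsilon_1$, the orbit is eventually trapped in $\mathcal J=J_-\cup(-J_+)$ or in $-\mathcal J$. On $J_-$, both $\beta-\beta_*$ and $f$ are negative. On $-J_+$, both are positive. Hence $\Delta$ lies between two positive constants on $\mathcal J$. Since $\Delta$ is odd, the claim follows in either case. ∎

In a symmetric oscillation, consecutive pushes from the teacher cancel. Once a small and a large amplitude alternate, the monotonicity of $\beta$ leaves a net drift, whether the amplitudes are periodic or chaotic. In the linear model $\beta\equiv1$ and this effect is absent.

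### C. Recurrent BBP transitions

We call the dynamics *diffusive* if $\{R_t\}$ is dense in $\mathbb R$ and, for each $M$, the times with $|R_t|\le M$ have density zero.

**Theorem 3.**

*(i) For almost every $\epsilon\in(\epsilon_2,\epsilon_3)$, one of the three behaviours, frozen, ballistic or diffusive, holds for almost every $\sigma_W$.*

*(ii) If $g$ has a hyperbolic attracting cycle of odd period, the behaviour is frozen. This occurs on a nonempty open subset of $(\epsilon_2,\epsilon_3)$.*

*(iii) The behaviour is diffusive on a subset of $(\epsilon_2,\epsilon_3)$ of positive Lebesgue measure. For these step sizes, if $\sigma_W$ is drawn from any probability density, $R_t/\sqrt t$ converges in law to a nondegenerate centred Gaussian.*

The proof is in Appendix C. In the diffusive phase, for every aspect ratio $r$, the outlier detaches and is reabsorbed infinitely often. The overlap $q_t^2$ vanishes at infinitely many times, although its time average tends to one. By Theorem 1, any prescribed number of these transitions is seen with high probability in a sufficiently large network.

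## IV. Long times at finite width

So far the large-matrix limit was taken before the long-time limit. Below $\epsilon_2$ we can go further, including at chaotic step sizes.

**Theorem 4.** *Consider the population dynamics with generic $\sigma_W$.*

*(i) If $2<\epsilon<\epsilon_1$, then Eq. (2) holds uniformly over $t\le T_D$, for any $T_D=o(D/\log D)$.*

*(ii) If $\epsilon_1<\epsilon<\epsilon_2$, there are $c,C,T>0$, depending only on $\epsilon,\sigma_W,r$, with the following property. With probability tending to one, simultaneously for all $t\ge T$,*

$$
c\min(t^2,N)\le\lambda_{\max}\le C\min(t^2,N),\qquad q^2\ge c,
$$

$$
\|W^{(t)}(I-vv^T)\|\le Ce^{-ct\min_a|u_a|},\qquad \mathcal L(W^{(t)})\ge cN . \tag{7}
$$

*(iii) In case (ii), suppose also that $|\sigma_t|$ converges to a hyperbolic attracting cycle of $g$, and let $\kappa=\lim|R_t|/t$. If $t,N\to\infty$ with $t/\sqrt N\to\theta\in[0,\infty]$, then in probability*

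$$
q^2\to Q(\kappa\theta),\qquad Q(y)=\frac{\big(\mathbb E[z\tanh yz]\big)^2}{\mathbb E[\tanh^2yz]},\qquad Q(0)=1,\quad Q(\infty)=\frac2\pi . \tag{8}
$$

The proof is in Appendix D. By Eq. (7), at fixed large width the leading right singular vector converges to $\pm v$ and all other singular values tend to zero. Meanwhile the loss is far worse than that of the zero matrix, which is at most $1/2$. The network identifies the teacher's input direction exactly and fails as a predictor.

In case (iii), the overlap with $u$ first approaches one and later settles at $2/\pi$. Once a row has turned fully onto the teacher axis, it retains only the sign of $u_a$.

## V. Summary and outlook

For the tanh model, the dynamical BBP transition is governed by a walk that is driven by the bulk scale. Beyond the stability threshold this walk can be frozen, ballistic or diffusive. Alignment in the paramagnetic regime can therefore be permanent, or can be lost and regained without end. A large, stable and aligned outlier does not imply a small loss.

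The results have three main limitations. First, the classification stops at $\epsilon_3$, and above $\epsilon_2$ it holds only for almost every step size. Second, Theorem 3 concerns the large-matrix limit at fixed times; we do not claim infinitely many transitions at fixed $D$. Third, we treat population gradients and, at fixed times, fresh batches much larger than $D$. We have not reproduced the simulations of Ref. [1].

A natural next question is whether the ratchet survives on a fixed dataset of size proportional to $D$, where the empirical covariance supplies directions that compete with the teacher.

## Appendix A: Derivation of the time-dependent spectrum

Let $w$ be row $a$ of $W$, let $\xi=w\cdot v$, and mark updated quantities by $+$. Gaussian integration by parts gives, as in Ref. [1],

$$
w^+=(1-\epsilon M_2)\,w+\epsilon M_1u_av, \tag{A1}
$$

where

$$
M_1=\mathbb E[\phi'(u_av\cdot\boldsymbol x)\phi'(w\cdot\boldsymbol x)],\qquad
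M_2=\mu_2(|w|)-\mathbb E[\phi(u_av\cdot\boldsymbol x)\phi''(w\cdot\boldsymbol x)].
$$

These coefficients satisfy

$$
|M_1-\mu_1(|w|)|\le u_a^2,\qquad |M_2-\mu_2(|w|)|\le2|u_a\xi| . \tag{A2}
$$

The first bound uses $|1-\phi'(y)|\le y^2$. For the second, subtract $\phi''((w-\xi v)\cdot\boldsymbol x)$ from $\phi''(w\cdot\boldsymbol x)$. This leaves the expectation unchanged, by independence and oddness. Then use $|\phi'''|\le2$.

We prove Eq. (2) by induction. In probability, $\max_a|u_a|\to0$, the row norms of $G$ tend to one uniformly, and $\|G\|$ is bounded. If Eq. (2) holds at time $t$, all rows of $W^{(t)}$ have norm $|\sigma_t|+o(1)$. By Eq. (A2), $M_i=\mu_i(\sigma_t)+o(1)$ uniformly over the rows. Equation (A1) then gives Eq. (2) at time $t+1$.

For fresh batches, the gradient on one sample has the form $k(\boldsymbol x)\boldsymbol x^T$, where $k:\mathbb R^D\to\mathbb R^N$ is odd and $C(1+\|W\|)$-Lipschitz. By Gaussian concentration, $k(\boldsymbol x)$ is a sub-Gaussian vector. Bernstein's inequality on nets of the two unit spheres bounds the norm of the batch error by $C(1+\|W\|)\sqrt{D/|\mathcal B|}=o(1)$, with high probability. The induction is unchanged.

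For $G+Ruv^T$, the limits in Theorem 1, with $\sigma_t=1$, are the standard formulas of Ref. [3, Sec. 3.1]. An $o(1)$ perturbation in norm preserves the limiting bulk, the top eigenvalue and any isolated eigenvector.

When $R^4\le r$ there is no spectral gap, so the overlap needs a separate argument. The perturbation also preserves the limiting spectral measure of $WW^T/\sigma_t^2$ in the direction $u$. By the Sherman–Morrison formula, its Stieltjes transform is

$$
m+\frac{R^2m^2}{1-(r+R^2)m},\qquad m(\lambda)=\int\frac{d\rho_{\rm MP}(y)}{\lambda-y}.
$$

At the upper edge the denominator vanishes at worst like a square root. The measure therefore has no atom there, and $q^2\to0$. ∎

## Appendix B: Shape of the bulk map

### 1. Proof of Lemma 1

Write $S=\operatorname{sech}^2y$, $P=(\phi\phi')'=3S^2-2S$ and $h=L''$. Then

$$
\mu_2(x)=\mathbb E\,P(xz),\qquad h^{(i)}(x)=\mathbb E[z^{i+2}P^{(i)}(xz)] .
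$$

We use Descartes' rule for Laplace transforms [17, Part V]. If a bounded nonzero function $U$ changes sign $j$ times on $(0,\infty)$, then $x\mapsto\mathbb E[|z|^iU(x|z|)]$ has at most $j$ positive zeros, counted with multiplicity.

For $0\le\lambda<1$, the function $P-\lambda$ changes sign once. So $\mu_2$ and $h$ take each such value at most once, with nonzero derivative. Both equal one at zero. For $x>0$ we have $0<\mu_2<1$, and $\mu_2\to0$ at infinity. Also $h$ takes negative values, because $L$ is bounded and increasing. This proves the claims about $\mu_2$ and $h$.

Finally, $P-\lambda S=S(3S-2-\lambda)$ changes sign at most once, so $\mu_2/\mu_1$ is injective. It lies below its value at zero, so it is strictly decreasing. ∎

### 2. The Schwarzian derivative

Let $2<\epsilon\le7$ and $\lambda=1/\epsilon$. The Schwarzian derivative $g'''/g'-\frac32(g''/g')^2$ is negative where

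$$
2(h-\lambda)h''<3h'^2 . \tag{B1}
$$

We use the following six values.

| $x$ | $\mu_2$ | $h$ | $h'$ | $h''$ |
|---|---|---|---|---|
| $1/3$ | $0.694\pm0.001$ | $0.268\pm0.001$ | $-2.32\pm0.015$ | $7.2\pm0.2$ |
| $6/5$ | $0.1265\pm0.001$ | | | $0.0315\pm0.002$ |

They come from the trapezoidal rule with mesh $1/3$ in $y=xz$. Nodes with $|z|>5$ contribute less than $10^{-4}$. To bound the discretisation error, note that

$$
P=S(1-3\phi^2),\qquad P'=-4S\phi(2-3\phi^2),\qquad P''=4S(15S\phi^2-2).
$$

On $|\operatorname{Im}y|\le\pi/4$ we have $|\phi|\le1$, so these functions are bounded by $B_0=8$, $B_1=40$ and $B_2=256$. The strip estimate for the trapezoidal rule [18, Thm. 5.1] bounds the error in $\mathbb E[z^jP^{(i)}(xz)]$ by

$$
\frac{2B_i\,e^{a^2/2}\,\mathbb E(z^2+a^2)^{j/2}}{e^{3\pi^2/2}-1},\qquad a=\frac\pi{4x},
$$

which is within the stated tolerances. The table gives $b<6/5$ for $\epsilon\le7$, and $g(1/3)>6/5$ at $\epsilon=7$.

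*The interval $[0,1/6]$.* We have

$$
P(y)=\int_0^\infty\frac{k^3\cos ky}{2\sinh(\pi k/2)}\,dk,
$$

so $h$ is an average of cosines. The alternating Taylor bounds for sine and cosine therefore give, for $x\geq0$,

$$
1-12x^2\le h\le1-12x^2+85x^4,\qquad h'\le-24x+340x^3,
$$

$$
h''\le-24+1020x^2-17360x^4+232176x^6 .
$$

The last polynomial increases with $x^2$ and is below $-4$ at $x=1/6$. Thus $h''<0$ and $h\ge2/3>\lambda$ on $[0,1/6]$, which proves Eq. (B1) there. We also obtain $h(1/6)<0.74$ and $h'(1/6)<-2.4$.

*The interval $[1/6,1/3]$.* On the real line $-8\le P''\le4$, so $-24\le h''\le12$. Since $P''$ changes sign twice, $h''$ has at most two positive zeros. Its signs at $1/6$, $1/3$ and $6/5$ force exactly one zero in $(1/6,1/3)$ and none in $[1/3,6/5]$.

On $[1/6,1/3]$, the function $h'$ is therefore largest at an endpoint. Hence $h'\le-2.3$ and $0.26\le h\le0.74$. The left side of Eq. (B1) is at most $\max(2\cdot0.6\cdot12,\ 2\cdot0.24\cdot24)=14.4$, while the right side exceeds $15.8$.

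*The interval $[1/3,6/5]$.* Here $h''>0$, so Eq. (B1) holds where $h<\lambda$. Where $h\ge\lambda$ we have $h'<0$, so $(h'^2-24h)'=2h'(h''-12)\ge0$. It follows that

$$
h'^2-24(h-\lambda)\ge2.3^2-24\,(0.27-1/7)>0,
$$

which implies Eq. (B1).

### 3. Completion of the proof of Lemma 2

For $\epsilon$ just above $2$ we have $p<x_c$, so $x_1<x_c<b$. At $\epsilon=7$ we have $x_1>b$. Hence $2<\epsilon_3<7$.

Next, $g'(p)=\epsilon h(p)-1$ is less than $1$, and it is at least $-1$ exactly when $\epsilon\le\epsilon_1$. We use Singer's theorem [19] in the following form: for a unimodal map with negative Schwarzian and a repelling boundary fixed point, an interior fixed point with multiplier in $[-1,1)$ attracts the whole open interval. This cannot happen at $\epsilon_3$, where $x_2=0$. So $\epsilon_1<\epsilon_3$, and (i) follows.

For $\epsilon\ge\epsilon_1$ we have $p\ge x_I>x_c$. For $x>x_c$, let $\bar x<x_c$ be the point with $g(\bar x)=g(x)$. Then $x_3\le p$ is equivalent to $x_2\le\bar p$. In that case $g^2(x)-x$ changes sign on $[\bar p,x_c]$, which produces a two-cycle. There is no two-cycle at $\epsilon_1$, and $x_3=0$ at $\epsilon_3$. Hence $\epsilon_1<\epsilon_2<\epsilon_3$.

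For (ii), every orbit in $(0,b)$ enters $[\bar p,p]$. Indeed, points above $p$ map below $p$, and points below $\bar p$ increase without passing $p$. Take $J_-=[\bar\alpha,\alpha]$ with $\alpha<p$ close to $p$, so that its interior contains a point of the given orbit. Since $x_2>\bar p$ and $p$ is repelling,

$$
g(J_-)=[g(\alpha),x_1]\subset(p,b),\qquad g^2(J_-)=[x_2,g^2(\alpha)]\subset\operatorname{int}J_- .
$$

Let $J_+$ be a small closed neighbourhood of $g(J_-)$. ∎

## Appendix C: Step sizes beyond band merging

### 1. Results used from one-dimensional dynamics

The map $g$ is *Collet–Eckmann* (CE) if $|(g^j)'(x_1)|\ge C_0e^{\gamma j}$ for all $j$, with $C_0,\gamma>0$. It is *renormalisable* with period $n\ge2$ if some closed interval $J$ around $x_c$ satisfies $g^n(J)\subset J$, and $J,\dots,g^{n-1}(J)$ have disjoint interiors. One may take the endpoints of $J$ to have the same image, with one of them fixed by $g^n$. Lemma 2 lets us apply the following results.

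**(F1)** In an analytic family of unimodal maps with negative Schwarzian and quadratic critical point, suppose one map has a hyperbolic attracting cycle. Then almost every map has such a cycle or is CE. Such a cycle attracts almost every orbit. See [20, Thm. A and Rem. 3.2]; the coordinate $\operatorname{sign}(x-x_c)\sqrt{1-g(x)/x_1}$ puts $g$ in the even form used there.

**(F2)** If $g$ is CE, all its cycles are repelling. There are $n\ge1$ and a compact interval $K\subset[x_2,x_1]$, entered by almost every orbit, with $g^n(K)=K$. Every subinterval of $K$ eventually covers $K$ under $g^n$, and $g^n|_K$ has a mixing invariant probability $\nu$ equivalent to Lebesgue measure. If $g$ is not renormalisable, then $n=1$ and $K=[x_2,x_1]$ [21]. Intervals of monotonicity of $g^j$ have length at most $Ce^{-cj}$ [22].

**(F3)** In this case $F=g^{2n}|_K$ is a multimodal CE map with quadratic critical points. By Ref. [23], it induces a full-branch expanding Markov map on an interval $Y\subset K$, with uniformly bounded distortion of all iterates and integrable return time. The ergodic absolutely continuous measure of the induced map generates $\nu$. Centred Hölder observables satisfy the central limit theorem for $F$ with positive variance, unless they are coboundaries $\psi\circ F-\psi$ with $\psi$ measurable.

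**(F4)** For an ergodic probability-preserving map, the Birkhoff sums of a centred integrable function have zero as a limit point almost surely [24]. A central limit theorem for such sums persists under any absolutely continuous initial law [25].

**(F5)** Suppose a smooth family of unimodal maps as in (F1) ends at a map with $x_1=b$, and $x_1-b$ has nonzero parameter derivative there. Then the endpoint is a one-sided density point of parameters that are CE with common constants $C_0,\gamma$. This is the Jakobson–Benedicks–Carleson theorem [21, Sec. V.6; 26].

### 2. Reduction to Birkhoff sums

Let $n$ be the period of the attracting cycle, or the integer in (F2), and put $\varphi=\sum_{j<2n}\Gamma\circ f^j$. Since $f^j=(-1)^jg^j$, for odd $n$ we have

$$
\varphi=\Gamma_n-\Gamma_n\circ g^n,\qquad \Gamma_n=\sum_{j<n}\Gamma\circ f^j . \tag{C1}
$$

Suppose $|\sigma_t|$ converges to a hyperbolic attracting cycle through $x$. The convergence is geometric, so Eq. (4) gives $R_t=\pm t\varphi(x)/2n+O(1)$. This is frozen or ballistic, and it is frozen for odd $n$ by Eq. (C1). The difference $x_3-x_c$ is positive at $\epsilon_2$ and negative at $\epsilon_3$. So a superstable three-cycle occurs in between, and an attracting three-cycle persists nearby. This proves Theorem 3(ii).

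Now let $g$ be CE, and write $\Sigma_k=\sum_{i<k}\varphi\circ F^i$. Up to a null set, the values of $\sigma_W$ are covered by countably many intervals, each mapped diffeomorphically by some $\pm f^{t_0}$ onto an open subinterval of $Y$. On each of these,

$$
R_{t_0+2nk}=\pm\big(y_0(x)+\Sigma_k(x)\big),\qquad x=|\sigma_{t_0}|, \tag{C2}
$$

with $y_0$ continuous. The increments of $R_t$ after time $t_0$ are bounded.

Let $F^m:Z\to Y$ be a branch of an iterate of the induced map, with inverse $H$. Then $\Sigma_m\circ H=\sum_{j=1}^m\varphi\circ H_j$, where $H_j$ is an inverse branch of $F^j$. By (F2), the $j$th term has oscillation at most $Ce^{-cj}$, and for each $j$ there are finitely many possible $H_j$. Therefore

$$
\text{the functions }\Sigma_m\circ H\text{ are equicontinuous, with uniformly bounded oscillation.} \tag{C3}
$$

### 3. The three behaviours

**Nonzero mean.** If $\int\varphi\,d\nu\ne0$, the ergodic theorem gives ballistic behaviour.

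**Coboundary.** Suppose $\varphi=\psi\circ F-\psi$. Choose $M$ such that $\{x\in Y:|\psi|\le M\}$ has positive measure, and take branches shrinking to a density point of this set. On $Y$ we have $\psi=\psi\circ H+\Sigma_m\circ H$. By bounded distortion and Eq. (C3), $\psi$ lies in an interval of fixed length on a proportion $1-o(1)$ of $Y$.

Thus $\psi$ is essentially bounded on $Y$, and hence on $K$, which is an iterated image of $Y$. By continuity,

$$
\sup_k\max_K|\Sigma_k|<\infty . \tag{C4}
$$

The behaviour is frozen.

**Zero mean, not a coboundary.** The Gaussian limit of $R_t/\sqrt t$ follows from (F3), (F4) and Eq. (C2). It remains to prove the two properties that define diffusive behaviour.

*Denseness.* Fix an open interval $I$. Suppose that $y_0+\Sigma_k$ avoids $I$ for all $k$ on a set $B\subset Y$ of positive measure. Apply (F4) to the induced map. It provides a density point $x^*$ of $B$ and branches $F^{m_i}:Z_i\to Y$ shrinking to $x^*$, with $\Sigma_{m_i}(x^*)\to0$.

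By Eq. (C3), a subsequence of the functions $y_i=(y_0+\Sigma_{m_i})\circ(F^{m_i}|_{Z_i})^{-1}$ converges uniformly to a continuous function $y_\infty$ on $Y$. By bounded distortion, $y_i+\Sigma_k$ avoids $I$ for all $k$ on a proportion $1-o(1)$ of $Y$. Since $I$ is open, $y_\infty+\Sigma_k$ avoids $I$ everywhere on $Y$, for every $k$.

On the other hand, an iterate of $Y$ covers $K$, so the central limit theorem gives $\max_Y\Sigma_k\to+\infty$ and $\min_Y\Sigma_k\to-\infty$. By the intermediate value theorem, $y_\infty+\Sigma_k$ meets $I$ for large $k$. This is a contradiction. Letting $I$ range over rational intervals proves denseness.

*Density zero of returns.* The map $(x,y)\mapsto(Fx,y+\varphi(x))$ preserves $\nu\times\mathrm{Leb}$. By the ergodic theorem for $\sigma$-finite measures, the frequency of visits to $\{|y|\le M+1\}$ converges almost everywhere to an invariant integrable function $V\ge0$.

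The integral $\int V(x,y)\,dy$ is $F$-invariant, hence constant. If it were positive, the least median $\psi(x)$ of $V(x,\cdot)$ would satisfy $\psi\circ F=\psi+\varphi$, which is excluded. So $V=0$. By Fubini's theorem, the times with $|\Sigma_k(x)|\le M$ have density zero for almost every $x$.

Together with (F1), these three cases prove Theorem 3(i).

### 4. Positive measure of the diffusive phase

*Every non-renormalisable CE parameter in $(\epsilon_2,\epsilon_3)$ is diffusive.* Here $n=1$, so $\varphi$ has zero mean by Eq. (C1). The function $g^2(x)-x$ is positive near $0$ and negative just below $p$. So there is a two-cycle $x_-<p<x_+$, and it lies in $K=[x_2,x_1]$.

In Eq. (6), both $\Delta(x_-)$ and $\Delta(-x_+)$ are positive. Thus $\Sigma_k(x_-)$ grows linearly and Eq. (C4) fails. Hence $\varphi$ is not a coboundary.

*Such parameters have positive measure.* At $\epsilon_3$ we have $b>p>x_I$, so $|g'(b)|=1-\epsilon h(b)>1$. Therefore

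$$
\frac{d}{d\epsilon}(x_1-b)=\frac{b+x_c}\epsilon-\frac b{\epsilon|g'(b)|}>0,
$$

and (F5) applies. We show that the parameters it provides are not renormalisable when they are close enough to $\epsilon_3$.

Suppose $J$ is a renormalisation interval of period $n$, with periodic endpoint $x_J$. The map $H=g^{n-1}$ sends $g(J)=[g(x_J),x_1]$ diffeomorphically into $J$. Negative Schwarzian makes $|H'|^{-1/2}$ convex, which gives

$$
|H'(g(x_J))|\,|H'(x_1)|\le\big(|J|/|g(J)|\big)^2 .
$$

Uniformly near $\epsilon_3$, we have $|g(J)|\ge|J|^2/C$, and $|g'|\le C|J|$ on $J$. Since $x_J$ is repelling, $|H'(g(x_J))|\ge1/(C|J|)$. Combining these bounds yields

$$
C_0e^{\gamma n}\le|(g^n)'(x_1)|=|H'(x_1)|\,|g'(x_n)|\le C^4 .
$$

So $n$ is bounded by some fixed $n_0$.

For $\epsilon$ close to $\epsilon_3$, the points $x_2,\dots,x_{n_0}$ are close to $0$. Then $J\supset[x_n,x_c]$ contains $\bar p$ in its interior. It follows that $p$ is interior to both $J$ and $g(J)$, a contradiction. This proves Theorem 3(iii). ∎

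## Appendix D: Row dynamics at finite width

### 1. An angular variable for each row

Put $\zeta=Gv$ and $G_\perp=G(I-vv^T)$. Let $n_a$ be the row norms of $G_\perp$, and set $\iota_a=|u_a|+|\zeta_a|$. Standard Gaussian estimates show that, with probability tending to one,

$$
\|G\|\le C,\qquad\sum_a\iota_a^2\le C,\qquad\max_a\iota_a^2\le\frac{C\log D}D,\qquad\max_a|n_a-1|=o(1),
$$

and at least half of the $|u_a|$ exceed $1/(2\sqrt N)$. We work on this event. All estimates below are uniform in $a$.

By Eq. (A1), the part of each row orthogonal to $v$ is only rescaled. Hence

$$
W^{(t)}=\xi_tv^T+\operatorname{diag}(s_{a,t}/n_a)\,G_\perp, \tag{D1}
$$

where, row by row, $s^+=(1-\epsilon M_2)s$ and $\xi^+=(1-\epsilon M_2)\xi+\epsilon M_1u_a$. At each fixed time, Eq. (A2) and induction give

$$
s_{a,t}=\sigma_t+o(1),\qquad \xi_{a,t}=\sigma_t\zeta_a+A_tu_a+o(\iota_a). \tag{D2}
$$

Define the signed norm $\omega=\operatorname{sign}(s)|w|$ and an angular variable $\Psi$ by

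$$
\sinh\Psi=\frac{\xi-\beta_*u_a}{s}.
$$

Suppose $|w|$ lies in a fixed compact subset of $(0,b)$, and put $\delta=|u_a|(|u_a|+|\xi|)$. Then $\varrho=\operatorname{sign}(s)|w-\beta_*u_av|$ equals $\omega+O(\delta)$, and

$$
\xi=\beta_*u_a+\varrho\tanh\Psi,\qquad s=\varrho/\cosh\Psi . \tag{D3}
$$

We claim that, uniformly in $\Psi$,

$$
\omega^+=f(\omega)+O(\delta),\qquad \Psi^+-\Psi=u_a\,[\Delta(\omega)+O(\delta)] . \tag{D4}
$$

The first relation follows by squaring Eq. (A1) and using Eq. (A2). For the second, the update gives exactly

$$
\frac{\sinh\Psi^+-\sinh\Psi}{\cosh\Psi}=u_a\,\frac{\epsilon(M_1-\beta_*M_2)}{(1-\epsilon M_2)\varrho}.
$$

The right side is $u_a[\Delta(\omega)+O(\delta)]$. With $d=\Psi^+-\Psi$, the left side is $\sinh d+\tanh\Psi\,(\cosh d-1)$. Its modulus is at least $1-e^{-|d|}$, so $d=O(u_a)$. It therefore equals $d+O(u_a^2|\tanh\Psi|+|u_a|^3)$, and this error is $O(|u_a|\delta)$ by Eq. (D3). This proves Eq. (D4).

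### 2. Proof of Theorem 4(i)

Choose $t_0$ such that $|\sigma_{t_0}|$ is interior to an interval centred at $p$ on which $|g'|\le\vartheta<1$. Let $C_1=2+\sup_t|\widetilde R_t|$, which is finite by Theorem 2. By Eq. (D2), $\Psi_{a,t_0}=\zeta_a+u_a\widetilde R_{t_0}+o(\iota_a)$.

As long as $|\Psi_{a,t}|\le C_1\iota_a$, we have $\delta=O(\iota_a^2)$. Contraction then gives

$$
|\omega_{a,t}-\sigma_t|\le o(1)\,\vartheta^{t-t_0}+C\iota_a^2 .
$$

Summing Eq. (D4) and comparing with Eq. (6), we obtain

$$
\Psi_{a,t}=\zeta_a+u_a\widetilde R_t+o(\iota_a)+O(t\iota_a^3).
$$

For $t\le T_D$ the error is $o(\iota_a)$, so the assumed bound on $\Psi$ persists. By Eq. (D3), Eq. (D2) holds uniformly for $t\le T_D$. Equation (D1) gives the claim.

### 3. Proof of Theorem 4(ii)

Choose $t_0$ and $\chi\in\{\pm1\}$ such that $\sigma_{t_0}$ is interior to $\chi\mathcal J$. The map $f$ sends each component of this compact set into the interior of the other. By Eqs. (D2) and (D4), for large $D$ and every $t\ge t_0$, all the $\omega_{a,t}$ lie in the same component as $\sigma_t$. In particular they share a sign, and their moduli are bounded above and below.

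Since $\Delta$ is positive on $\mathcal J$, summing Eq. (D4) gives

$$
\Psi_{a,t}=\chi\kappa_{a,t}u_at+O(\iota_a),\qquad c\le\kappa_{a,t}\le C . \tag{D5}
$$

Here $\kappa_{a,t}$ is the time average of $\chi[\Delta(\omega)+O(\delta)]$ since $t_0$. No comparison between the orbits of different rows is needed, so this argument covers chaotic step sizes.

By Eq. (D3), $|s_{a,t}|\le Ce^{-c|u_a|t}$. With Eq. (D1), this proves the bound on $W^{(t)}(I-vv^T)$. It also follows that

$$
\|W^{(t)}-\eta_tv^T\|\le C,\qquad \eta_{a,t}=\omega_{a,t}\tanh(\chi\kappa_{a,t}u_at). \tag{D6}
$$

Up to a common sign, $\eta_{a,t}$ has the sign of $u_a$, and its modulus is comparable to $\min(1,t|u_a|)$. Half of the coordinates satisfy $|u_a|\ge1/(2\sqrt N)$, and $|u|=1$. So both $|\eta_t|^2$ and $(\eta_t\cdot u)^2$ are comparable to $\min(t^2,N)$.

Equation (D6) gives $\sqrt{\lambda_{\max}}=|\eta_t|+O(1)$, and shows that the leading eigenvector is $\pm\eta_t/|\eta_t|+O(1/|\eta_t|)$. The bounds on $\lambda_{\max}$ and $q^2$ follow once $t$ exceeds a fixed $T$.

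Finally, each student output has $L^2$ norm bounded below, while the corresponding teacher output has norm at most $|u_a|$. Hence $\mathcal L\ge cN$.

### 4. Proof of Theorem 4(iii)

An iterate of $f$ contracts near the cycle, so Eqs. (D2) and (D4) give $\sup_{t}\max_a|\omega_{a,t}-\sigma_t|\to0$. Thus $\kappa_{a,t}\to\kappa$ uniformly as $t,N\to\infty$, and

$$
\eta_{a,t}=(1+o(1))\,\chi\sigma_t\tanh(\kappa tu_a).
$$

Write $u=\boldsymbol z/|\boldsymbol z|$ with $\boldsymbol z$ a standard Gaussian vector. By Eq. (D6),

$$
q^2=\frac{\big(\sum_az_a\tanh(\kappa tz_a/|\boldsymbol z|)\big)^2}{|\boldsymbol z|^2\sum_a\tanh^2(\kappa tz_a/|\boldsymbol z|)}+o(1).
$$

The law of large numbers gives Eq. (8). The endpoint cases use $\tanh(yz)/y\to z$ as $y\to0$ and $\tanh(yz)\to\operatorname{sign}z$ as $y\to\infty$, both in $L^2$. ∎
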